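\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\uu}{\langle u\rangle}
\newcommand{\vl}{\underline{v}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Extremal Cram\'er expansions]{Extremal Cram\'er Expansions for Bounded Martingale Differences and a Stochastic Approximation Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the real recursion $X_{n+1}=X_n+\frac{b}{n+1}[g(X_n)+U_{n+1}]$, where $g''$ is bounded, $|g(x)|$ is comparable to $|x-x^*|$, and $bg'(x^*)<-1$. Let $(U_n)$ range over all martingale difference sequences with a given bound and a given constant conditional variance. We determine the largest and the smallest possible probability that the standardized error exceeds $x$. The relative error is $O((1+x)/\sqrt n)$, uniformly for $0\le x\le c\sqrt n$ with a small constant $c$. We solve the same problem for martingales with differences bounded by $\varepsilon$ and total conditional variance one. In particular, the largest Kolmogorov distance from the terminal law of such a martingale to the standard normal law is $\frac{2}{3\pi\sqrt e}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon)$. This gives the asymptotically sharp constant in the martingale Berry--Esseen bound that goes back to Bolthausen.
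\end{abstract}

\keywords{Stochastic approximation; Cram\'er type moderate deviations; Berry--Esseen constant; bounded martingale difference.}
\subjclass[2020]{62L20, 60F10, 60G42, 60F05}
\maketitle

\section{Introduction}
The procedure of Robbins and Monro \cite{RM} locates the root $x^*$ of a function $g$ that can only be observed with error. With steps of order $1/n$ it reads
\begin{equation}\label{sa}
X_{n+1}=X_n+\frac{b}{n+1}\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr,
\end{equation}
where $b>0$ and $(U_n)$ is the noise. Asymptotic normality of $\sqrt n(X_n-x^*)$ is classical; see Sacks \cite{Sa} and, for bounded noise, Renlund \cite{Re}. Woodroofe \cite{Wo} studied normal approximation and large deviations. More recently, Hult et al.\ \cite{HLNW} proved a large deviation principle for the paths, and Li, Liang and Zhang \cite{LLZ} obtained rates in the functional central limit theorem for averaged iterates with martingale difference noise.

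Our starting point is the paper of Shi, Yin and Miao \cite{SYM}. They ask only that the noise be a bounded martingale difference sequence with constant conditional variance. They obtain a moderate deviation principle by a Lindeberg replacement, a method used for such principles by Eichelsbacher and L\"owe \cite{EL}. This fixes the probability of an error of $x$ standard deviations up to a factor $e^{o(x^2)}$. We ask for the probability itself: if only the bound and the variance of the noise are known, how large and how small can it be?

Independent summands show what precision one can hope for. Let $S_n$ be a sum of $n$ bounded i.i.d.\ variables with mean zero, variance one and Cram\'er transform $\Lambda^*$. The Cram\'er--Petrov theorem \cite[Chapter VIII]{Pe} states that
\begin{equation}\label{petrov}
\log\frac{\pp(S_n>x\sqrt n)}{1-\Phi(x)}=\frac{x^2}{2}-n\Lambda^*\Big(\frac{x}{\sqrt n}\Big)+O\Big(\frac{1+x}{\sqrt n}\Big),\qquad 0\le x=o(\sqrt n),
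\end{equation}
where $\Phi$ is the standard normal distribution function. The asymptotically sharp Berry--Esseen constant for i.i.d.\ sums was found by Esseen \cite{Es}.

Less is known for martingales. Let $S$ be the terminal value of a martingale with differences bounded by $\varepsilon$ and total conditional variance one. Its Kolmogorov distance to the normal law is $O(\varepsilon\log\frac1\varepsilon)$, and the logarithm cannot be removed. This was discovered by Bolthausen \cite{Bo} for $n$ differences with $\varepsilon$ of order $n^{-1/2}$; see \cite{GH,Mo} for extensions and \cite{SS} for high dimensions. The work of Grama and Haeusler \cite{GH}, Fan, Grama and Liu \cite{FGL}, and Fan and Shao \cite{FS} gives, in the moderate range,
\begin{equation}\label{known}
\Big|\log\frac{\pp(S>x)}{1-\Phi(x)}\Big|\le C\Big(\varepsilon x^3+(1+x)\,\varepsilon\log\frac1\varepsilon\Big).
\end{equation}
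The inequalities of Hoeffding \cite{Ho} and Freedman \cite{Fr} bound tails by binomial and Poisson exponents. Bentkus \cite{Be} bounded martingale tails by a constant multiple of an interpolated binomial tail. To our knowledge, neither the sharp constant in Bolthausen's bound nor an extremal version of \eqref{petrov} has been found.

We determine the largest and the smallest tail, with the remainder of \eqref{petrov}, in three settings: the martingales just described, sums of bounded differences with constant conditional variance, and the recursion \eqref{sa} under the hypotheses of \cite{SYM}. Each answer consists of a Cram\'er exponent and an explicit logarithmic term. That term is produced by a noise which reverses its skewness inside a parabolic window around the target, and only during a final stretch of time.

Several ingredients are old. State-dependent skewness is the mechanism of Bolthausen's example \cite{Bo}. Conjugate measures for martingales are used in \cite{GH}, the extremal role of two-point laws is classical \cite{Ho,KS}, and comparison functions for controlled martingales appear in Armstrong and Zeitouni \cite{AZ}. The new steps are a local bound without logarithmic loss, an exact corrector in the Lindeberg sum, and a proof that adaptivity before the final stretch affects the extremal tails only through the remainder.

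Section 2 states the results and Section 3 proves them. The letters $c$ and $C$ stand for positive constants whose values may change from line to line.

\section{Main results}
Let $\varphi=\Phi'$. For $N\ge1$ and $x\ge0$ put
\begin{equation}\label{L}
L(N,x)=\frac{c_*R(x)}{\sqrt N}\log\frac{N}{1+x^2},\qquad R(x)=\frac{\varphi(x)}{1-\Phi(x)},\qquad c_*=\frac23\varphi(1).
\end{equation}
When $t=(1+x)/\sqrt N$ is small, $L(N,x)$ has order $t\log(1/t)$, whereas the remainders below have order $t$. A superscript $+$ on $P$ denotes a supremum and a superscript $-$ an infimum. The results also hold with ``$\ge x$'' in place of ``$>x$''.

Let $\mathcal M_\varepsilon$ be the class of all finite sums $S=\sum_k\xi_k$ of martingale differences, for any filtration $(\FF_k)$, such that
$$
|\xi_k|\le\varepsilon\qquad\text{and}\qquad\sum_k\ee[\xi_k^2|\FF_{k-1}]=1\quad\text{a.s.}
$$

\begin{thm}\label{t1}{\bf (Martingales with bounded differences)}
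Let $P^\pm_\varepsilon(x)$ be the extreme values of $\pp(S>x)$ over $S\in\mathcal M_\varepsilon$, and let $\mathcal B(t)=(1+t)\log(1+t)-t$. There is an absolute constant $c>0$ such that, uniformly for $0<\varepsilon\le c$ and $0\le x\le c/\varepsilon$,
$$
\log\frac{P^\pm_\varepsilon(x)}{1-\Phi(x)}=\frac{x^2}2-\frac{\mathcal B(\pm\varepsilon x)}{\varepsilon^2}\pm L(\varepsilon^{-2},x)+O\big(\varepsilon(1+x)\big).
$$
\end{thm}

We now turn to the setting of \cite{SYM}, which consists of the following conditions.
\begin{enumerate}[$(1)$]
\item The noise is adapted to a filtration $(\FF_n)$ and, almost surely,
\begin{equation}\label{noise}
\ee[U_{n+1}|\FF_n]=0,\qquad \ee[U_{n+1}^2|\FF_n]=\sigma^2,\qquad |U_{n+1}|\le K_u .
\end{equation}
\item The function $g$ is twice differentiable and, for all $x\in\rr$,
\begin{equation}\label{g}
|g''(x)|\le K_a,\qquad K_1|x-x^*|\le|g(x)|\le K_2|x-x^*|.
\end{equation}
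\item The gain satisfies
\begin{equation}\label{gain}
a:=-bg'(x^*)>1.
\end{equation}
\end{enumerate}
The constants $\sigma,K_u,K_a,K_1,K_2$ are positive, with $K_u\ge\sigma$. Put
$$
\xi_k=U_k/\sigma,\qquad K=K_u/\sigma,\qquad \kappa=K-1/K .
$$
Let $\nu_\pm$ be the centered law on the two points $\pm K$ and $\mp1/K$. It has variance one and third moment $\pm\kappa$. Write $\Lambda_\pm(\theta)=\log\int e^{\theta t}\nu_\pm(dt)$, and let $\Lambda^*_\pm$ be the Legendre transform of $\Lambda_\pm$.

\begin{thm}\label{t2}{\bf (Constant conditional variance)}
Let $P^\pm_n(x)$ be the extreme values of $\pp(n^{-1/2}\sum_{k\le n}\xi_k>x)$ over all noises satisfying \eqref{noise}. Uniformly for $n\ge n_0$ and $0\le x\le c\sqrt n$,
$$
\log\frac{P^\pm_n(x)}{1-\Phi(x)}=\frac{x^2}2-n\Lambda^*_\pm\Big(\frac x{\sqrt n}\Big)\pm\kappa L(n,x)+O\Big(\frac{1+x}{\sqrt n}\Big).
$$
Here $n_0$, $c$ and the implied constant depend only on $K$.
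\end{thm}

\begin{rem}
By \eqref{petrov}, the i.i.d.\ sequences with laws $\nu_\pm$ are extremal up to a factor $1+o(1)$ whenever $x=o(\sqrt n)$, and $\kappa L(n,x)$ is the leading effect of dependence. The order of the remainder cannot be improved in general, as the jumps of the binomial tail show when $K=1$.
\end{rem}

To describe the exponent for \eqref{sa}, put $G(y)=g(x^*+b\sigma y)/\sigma$, so that $G'(0)=-a$, and consider the planar system
\begin{equation}\label{ode}
\dot y=G(y)+\Lambda_\pm'(p),\qquad \dot p=-\big(1+G'(y)\big)p .
\end{equation}
By Lemma \ref{orbit}, exactly one orbit with $p>0$ tends to the origin as $t\to-\infty$. Near the origin it is a graph $p=p_\pm(y)$, $y>0$. Define
$$
I_\pm(y)=\int_0^yp_\pm(s)\,ds .
$$

\begin{thm}\label{t3}{\bf (Stochastic approximation)}
Assume \eqref{g} and \eqref{gain}, and put
$$
T_n=\frac{\sqrt{(2a-1)n}}{b\sigma}(X_n-x^*),\qquad N=\frac n{2a-1}.
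$$
Let $P^\pm_{n,g}(x)$ be the extreme values of $\pp(T_n>x)$ over all noises satisfying \eqref{noise}. Uniformly for $n\ge n_0$ and $0\le x\le c\sqrt n$,
$$
\log\frac{P^\pm_{n,g}(x)}{1-\Phi(x)}=\frac{x^2}2-nI_\pm\Big(\frac x{\sqrt{(2a-1)n}}\Big)\pm\kappa L(N,x)+O\Big(\frac{1+x}{\sqrt n}\Big).
$$
Here $n_0$, $c$ and the implied constant depend only on $g,b,x_0,\sigma$ and $K_u$.
\end{thm}

For a random variable $T$, write $\Delta(T)=\sup_x|\pp(T\le x)-\Phi(x)|$.

\begin{thm}\label{t4}{\bf (Asymptotically sharp Berry--Esseen constants)}
As $\varepsilon\to0$,
$$
\sup_{S\in\mathcal M_\varepsilon}\Delta(S)=\frac{2}{3\pi\sqrt e}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).
$$
As $n\to\infty$, with the supremum over all noises satisfying \eqref{noise},
$$
\sup\Delta\Big(n^{-1/2}\sum_{k\le n}\xi_k\Big)=\frac{\kappa}{3\pi\sqrt e}\frac{\log n}{\sqrt n}+O(n^{-1/2}),
$$
and, under \eqref{g} and \eqref{gain},
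$$
\sup\Delta(T_n)=\frac{\kappa\sqrt{2a-1}}{3\pi\sqrt e}\frac{\log n}{\sqrt n}+O(n^{-1/2}).
$$
\end{thm}

\begin{rem}
Lemma \ref{orbit} gives
\begin{equation}\label{Iexp}
I_\pm(y)=\frac{2a-1}2y^2+O(y^3),\qquad I_-(y)-I_+(y)=\frac{\kappa(2a-1)^3}{3(3a-2)}y^3+O(y^4).
\end{equation}
So Theorem \ref{t3}, applied also to $-X_n$, contains the moderate deviation principle of \cite{SYM}, uniformly over the noise and at every scale $b_n\to\infty$ with $b_n=o(\sqrt n)$. It also shows where the tail stops being universal. If $K_u>\sigma$ and $0\le x=o(\sqrt n)$, then $P^+_{n,g}(x)/P^-_{n,g}(x)\to1$ if and only if $x=o(n^{1/6})$.
\end{rem}

\begin{rem}
The noises that attain our expansions depend on the horizon and on $x$. We do not claim that one sequence is extremal for all $n$.
\end{rem}

\section{Proofs of main results}
Write $\ee_{k}=\ee[\,\cdot\,|\FF_k]$. For $v>0$ and $z\in\rr$ put $u=z/\sqrt v$, $\uu=1+|u|$ and $\varphi_v(z)=v^{-1/2}\varphi(u)$. For a function $f=f(v,u)$,
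\begin{equation}\label{heat}
\Big(\partial_v-\frac12\partial_z^2\Big)(\varphi_vf)=\varphi_v\Big(f_v+\frac{uf_u-f_{uu}}{2v}\Big).
\end{equation}
For a tilt $\lambda\ge0$ put
\begin{equation}\label{h}
h(v,z)=\int_0^\infty e^{-\lambda y}\varphi_v(z-y)\,dy=e^{-\lambda z+\lambda^2v/2}\,\Phi(u-\lambda\sqrt v).
\end{equation}
Then $h_v=\frac12h_{zz}$, $\lambda h+h_z=\varphi_v$, and
\begin{equation}\label{hb}
|\partial_z^ih|\le C_i\,v^{-i/2}\min\{1,(\lambda\sqrt v)^{-1}\},\qquad i\ge0.
\end{equation}

The first four lemmas concern the following \emph{weighted scheme}. Fix $D\ge1$, parameters $\lambda\ge0$ and $\eta,N,v_*>0$, and put $\vl=v_*$ if $\lambda=0$ and $\vl=\lambda^{-2}$ if $\lambda>0$. Up to a bounded stopping time $J$, let
$$
z_k=z_{k-1}+r_k+d_k,\qquad v_k=v_{k-1}-s_k^2,\qquad \rho_k=\rho_{k-1}\pi_ke^{\lambda r_k},\qquad\rho_0=1.
$$
Here $z_k$ is a position, $v_k$ the remaining variance and $\rho_k$ a weight. The values $z_0,v_0$ are non-random, $d_k$ and $\pi_k\ge0$ are adapted, and $r_k,s_k$ are predictable. We assume that, for some predictable $e_k$,
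\begin{gather}
|d_k|\le D,\qquad s_k^2\le D,\qquad |e_k|\le Ds_k^2,\qquad v_0\le DN,\qquad \vl/2\le v_J\le2\vl,\label{S1}\\
\ee_{k-1}\pi_k=1+e_k\lambda^3,\quad |\ee_{k-1}\pi_kd_k|\le D|e_k|\lambda^2,\quad |\ee_{k-1}\pi_kd_k^2-s_k^2|\le D|e_k|\lambda,\label{S2}\\
|r_k|\le Ds_k^2\big(N^{-1}+\min\{z_{k-1}^2/N^2,\eta^2\}\big).\label{S3}
\end{gather}
We always take $\eta$ small and $\vl$ large. Then $\lambda$ and $r_k$ are small, $N$ is large, and $v_k\ge v_{k-1}/2$. No constant will depend on the number of steps.

For a function $H(v,z)$ let
$$
\TT_kH=\ee_{k-1}\big[\pi_ke^{\lambda r_k}H(v_k,z_k)\big]-H(v_{k-1},z_{k-1}),
$$
so that $\ee\rho_JH(v_J,z_J)=H(v_0,z_0)+\ee\sum_{k\le J}\rho_{k-1}\TT_kH$. Remove $r_k$ by the mean value theorem, and then expand in $d_k$ and $s_k^2$. This gives
\begin{equation}\label{taylor}
\begin{aligned}
\TT_kH={}&s_k^2\big(\tfrac12H_{zz}-H_v\big)+e_k\lambda^3H+O\big(|e_k|(\lambda^2|H_z|+\lambda|H_{zz}|)\big)\\
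&+O\big(s_k^2\sup(|H_{zzz}|+|H_{vv}|)+|r_k|\sup|\lambda H+H_z|\big).
\end{aligned}
\end{equation}
The first line is evaluated at $(v_k,z_{k-1})$. The suprema are essential suprema over the \emph{box} $v_k\le v\le v_{k-1}$, $|z-z_{k-1}|\le D+1$. The implied constants depend only on $D$.

Let $\mathcal P=[-1,1]$ if $\lambda=0$ and $\mathcal P=[-\lambda,1/2]$ if $\lambda>0$. For $A\ge2$ define
$$
\psi(v,z)=\min_{p\in\mathcal P}e^{pz+Avp^2}\le1,\qquad \beta(v)=(\vl/v)^{1/4}+\frac vN,\qquad \alpha(v)=\int_{\vl/2}^v\frac{\beta(t)}t\,dt .
$$
Both $\alpha$ and $\beta$ are bounded on $[\vl/2,v_0]$ by a constant depending only on $D$. We shall measure one-step errors in the unit
$$
\EE_k=s_k^2\,\beta(v_{k-1})\,v_{k-1}^{-3/2}\,\psi(v_{k-1},z_{k-1}).
$$
For all $j$ and $p$ we have $\uu^j\varphi(u)\le C_je^{-u^2/4}\le C_je^{pz+vp^2}$. Hence these Gaussian factors are at most $C\psi(v_{k-1},z_{k-1})$ throughout the box. Also $|r_k|\le Cs_k^2\uu^2/N$ there.

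\begin{lem}\label{local}
Let $A$ be large enough in terms of $D$. Let $\eta$ be small enough and $\vl$ large enough in terms of $A$ and $D$. If all $e_k\le0$, then
$$
\ee\Big[\rho_Jv_J^{-1/2}\psi(v_J,z_J)+\sum_{k\le J}\rho_{k-1}\EE_k\Big]\le Cv_0^{-1/2}\psi(v_0,z_0).
$$
\end{lem}

\begin{proof}
Young's inequality gives
\begin{equation}\label{young}
-\lambda^3+C\lambda^2\uu v^{-1/2}+C\lambda\uu^2v^{-1}\le C'\uu^3v^{-3/2}.
\end{equation}
So \eqref{taylor}, applied to $H=\varphi_v(z)$, yields
\begin{equation}\label{Tphi}
\TT_k\varphi_v\le Cs_k^2v^{-3/2}\Big(v^{-1/2}+(\lambda+v^{-1/2})\frac vN\Big)\psi\le C\vl^{-1/2}\EE_k ,
\end{equation}
where $C$ depends only on $D$.

Now write $(v,z)=(v_{k-1},z_{k-1})$, and let $p$ attain the minimum in $\psi(v,z)$. Then
$$
\psi(v_k,z_k)\le\psi(v,z)\,e^{p(r_k+d_k)-As_k^2p^2}.
$$
By \eqref{S2} and the inequality $D\lambda^2|p|\le\lambda^3+D^2\lambda p^2$,
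$$
\ee_{k-1}\pi_ke^{pd_k}\le1-|e_k|\lambda^3+D|e_k|\lambda^2|p|+Cs_k^2p^2\le e^{C's_k^2p^2}.
$$
We also have $|\lambda+p|\min\{z^2/N^2,\eta^2\}\le p^2$. This is clear if $p=-\lambda$ or $|p|\ge1/2$. Otherwise $p$ is interior to $\mathcal P$, so $z=-2Avp$, and the left side is at most $(4\lambda A^2D^2+2\eta AD)p^2$.

Put $H_1=\beta v^{-1/2}\psi$. These bounds and \eqref{S3} give
$$
\TT_kH_1\le H_1(v,z)\Big(\exp\big\{s_k^2\big(C_0/v+(C_0-A)p^2\big)\big\}-1\Big),
$$
with $C_0$ depending only on $D$. Take $A\ge3C_0+4$. If $vp^2\ge1/2$, the exponent is at most $-2s_k^2/v$, and so $\TT_kH_1\le-\EE_k$. If $vp^2<1/2$, then $p$ is interior and $|u|\le2A$, so $\psi\le C\varphi(u)$. In both cases
$$
\TT_kH_1\le-\EE_k+C_1s_k^2\beta(v)v^{-1}\varphi_v(z),\qquad C_1=C_1(A,D).
$$
Since $\beta(t)/t$ decreases, $\alpha(v)-\alpha(v_k)\ge s_k^2\beta(v)/v$. Together with \eqref{Tphi}, this shows that $H_2=H_1+C_1\alpha\varphi_v$ satisfies $\TT_kH_2\le-\EE_k/2$ when $\vl$ is large. Sum over $k$, and use $\beta(v_J)\ge1/2$ and $H_2\le Cv^{-1/2}\psi$.
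\end{proof}

The next lemma produces the logarithmic term. We set $\sgn0=1$.

\begin{lem}\label{inner}
Let $\lambda=0$, $\pi_k=1$, $e_k=0$ and $v_J=v_*$, with $A,\eta,v_*$ fixed as in Lemma \ref{local}. Suppose that $\ee_{k-1}d_k^3=\tau_ks_k^2$ with $|\tau_k|\le\kappa\le D$. Put
$$
F^\pm=\Phi(z_0/\sqrt{v_0})\pm c_*\kappa\,\varphi_{v_0}(z_0)\log v_0,\qquad \EE=v_0^{-1/2}\psi(v_0,z_0).
$$
Then $F^--C\EE\le\pp(z_J>0)\le F^++C\EE$. If, for one choice of sign and all $k$,
\begin{equation}\label{rule}
\big|\tau_k\mp\kappa\sgn(z_{k-1}^2-v_k)\big|\le Dv_k/N,
\end{equation}
then $|\pp(z_J>0)-F^\pm|\le C\EE$. The same statements hold for $\pp(z_J\ge0)$.
\end{lem}

\begin{proof}
Since $(u\varphi)'=(1-u^2)\varphi$, we have $\int|u^2-1|\varphi(u)\,du=4\varphi(1)=6c_*$. Define $f$ by $f(0)=0$ and
$$
f'(u)=\frac2{\varphi(u)}\int_{-\infty}^u\big(6c_*-|t^2-1|\big)\varphi(t)\,dt .
$$
The integral over the whole line vanishes, so $f'=O(\uu)$. Moreover
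$$
6c_*+\tfrac12(uf'-f'')=|u^2-1|.
$$
Thus $f''$ is locally Lipschitz, and $f,f',f'',f'''$ grow at most polynomially. Let
$$
H^\pm(v,z)=\Phi(u)\pm\frac\kappa6\varphi_v(z)\big(6c_*\log v+f(u)\big).
$$
Apply \eqref{heat} and \eqref{taylor} to the second term. For the first term expand one order further, using $\partial_z^3\Phi(u)=v^{-3/2}(u^2-1)\varphi(u)$. At $(v,z)=(v_k,z_{k-1})$ we obtain
$$
\TT_kH^\pm=\frac{s_k^2\varphi(u)}{6v^{3/2}}\Big(\tau_k(u^2-1)\mp\kappa|u^2-1|\Big)+O\Big(s_k^2\Big(\frac{\log v}{v^2}+\frac1{N\sqrt v}\Big)\psi\Big).
$$
The remainder is $O(\EE_k)$. The main term is nonpositive for $H^+$ and nonnegative for $H^-$. Under \eqref{rule} it is $O(\EE_k)$.

At the final time, $|H^\pm(v_*,z)-1_{\{z>0\}}|\le C\psi(v_*,z)$, and likewise for $1_{\{z\ge0\}}$. At the initial time, $H^\pm(v_0,z_0)=F^\pm+O(\EE)$. Sum over $k$ and apply Lemma \ref{local}.
\end{proof}

The following two lemmas control the earlier steps under a positive tilt.

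\begin{lem}\label{upper}
Under the hypotheses of Lemma \ref{local}, with $\lambda>0$,
$$
\ee\rho_Jh(v_J,z_J)\le h(v_0,z_0)+Cv_0^{-1/2}.
$$
\end{lem}

\begin{proof}
We first claim that, for $\lambda^2v\ge1/2$ and $p\in\mathcal P$,
\begin{equation}\label{mix}
\int_0^\infty e^{-\lambda y-(z-y)^2/4v}\,dy\le\frac C\lambda e^{pz+2vp^2}.
\end{equation}
If $p\ge-\lambda/2$, use $-(z-y)^2/4v\le p(z-y)+vp^2$. If $p<-\lambda/2$, use $e^{-\lambda y}\le e^{py}$ and integrate over $\rr$. The result is $\sqrt{4\pi v}\,e^{pz+vp^2}$, and $\sqrt v\le2e^{vp^2}/\lambda$. This proves the claim.

In \eqref{taylor} for $H=h$, apply \eqref{young} under the integral in \eqref{h}. By \eqref{mix}, the terms without $r_k$ add up to at most $Cs_k^2\lambda^{-1}v^{-2}\psi$. Since $\lambda h+h_z=\varphi_v$, the term with $r_k$ is at most $Cs_k^2N^{-1}v^{-1/2}\psi$. Hence $\TT_kh\le C\EE_k$, and Lemma \ref{local} applies.
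\end{proof}

When $e_k\ge0$ the total weight can be exponentially large, so errors cannot be summed as above. We use a subsolution with compact support instead. Write $z^-=\max\{-z,0\}$.

\begin{lem}\label{lower}
Let $1/4\le\gamma<1/2$ and $B_0\ge1$. Let $\eta$ and $\lambda>0$ be small enough in terms of $D,\gamma,B_0$. If all $e_k\ge0$, then
$$
\ee\Big[\rho_Jh(v_J,z_J)\big(1-B_0\lambda e^{\gamma(z_J^-)^2/v_J}\big)_+\Big]\ge h(v_0,z_0)-Cv_0^{-1/2}.
$$
\end{lem}

\begin{proof}
Fix $0\le y\le\lambda^{-5/4}$. In this proof $u=(z-y)/\sqrt v$ and $\phi=\varphi_v(z-y)$. Let $f=\beta e^{\gamma u^2}+C_2\alpha$. By \eqref{heat} and $v\beta'\ge-\beta/4$, for $C_2=C_2(\gamma)$ large,
\begin{equation}\label{strict}
\Big(\partial_v-\frac12\partial_z^2\Big)(\phi f)\ge\frac{\phi\beta}v\Big(\big(\gamma(1-2\gamma)u^2-1\big)e^{\gamma u^2}+C_2\Big)\ge\frac{\phi\beta\uu^3}v .
\end{equation}
Let $B=B_1(1+\lambda^2y^2)$, where $B_1\ge2B_0$ is fixed below. Note that $B\lambda\le2B_1\sqrt\lambda$ is small. Put
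$$
q=1-B\lambda f,\qquad H=\phi\,q_+^2 .
$$

{\bf Step 1.} We show that $\TT_kH\ge0$. Let $q_0=q(v_{k-1},z_{k-1})$. We may assume $q_0>0$. Since $\lambda\beta\ge cv^{-1/2}$, this forces $u^2\le C\log v$. So $\omega=\uu/\sqrt v$ is small, and $\phi$ and $\beta e^{\gamma u^2}$ vary by a factor close to one on the box. There $|\partial_z^i\partial_v^jq|\le C\omega^{i+2j}$. The constants in this step do not depend on $B$ or $y$.

With $q_0$ frozen, decompose
$$
H=\Theta+\phi\,\Xi,\qquad \Theta=q_0\phi\,(2q-q_0),\qquad \Xi=q_+^2-2q_0q+q_0^2 .
$$
Then $\Xi$ vanishes at $(v_{k-1},z_{k-1})$, and
\begin{equation}\label{breg}
\Xi\ge\min\{(q-q_0)^2,\ q_0|q-q_0|\}.
\end{equation}
By \eqref{taylor} and \eqref{strict},
$$
\TT_k\Theta\ge q_0\phi\Big\{\frac{2s_k^2B\lambda\beta\uu^3}v+e_k\big(\lambda^3q_0-C\lambda^2\omega-C\lambda\omega^2\big)-Cs_k^2\omega^3-C(\lambda+\omega)|r_k|\Big\}.
$$
We have $\omega^3\le C\lambda\beta\uu^3/v$. By \eqref{S3} and $N^{-1}\le C\lambda^2$,
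$$
(\lambda+\omega)|r_k|\le Cs_k^2(1+\lambda^2y^2)\lambda\beta\uu^3/v .
$$
Choose $B_1$ so large that the first term in braces absorbs the last two, and also any further fixed multiple of $s_k^2\omega^3$. If $q_0\ge1/2$, the term with $e_k$ is at least $-Cs_k^2\omega^3$ by \eqref{young}, and we are done.

Suppose that $q_0<1/2$. Since $C\lambda^2\omega q_0-\lambda^3q_0^2\le C'\lambda\omega^2$, we have
\begin{equation}\label{loss}
\TT_k\Theta\ge-C\lambda s_k^2\,\phi\min\{\omega^2,q_0\omega\}.
\end{equation}
As $B\lambda$ is small, $q_0<1/2$ implies that $|u|\ge2$ and $B\lambda\beta e^{\gamma u^2}\ge1/4$ on the box. So $q_z$ has constant sign there, and $|q_z|\ge c\omega$. Therefore
$$
c\omega|d_k+r_k|-Cs_k^2\omega^2\le|q(v_k,z_k)-q_0|\le C\omega .
$$
By \eqref{S2} and \eqref{S3}, $\ee_{k-1}\pi_k(d_k+r_k)^2\ge s_k^2/5$. Hence \eqref{breg} gives
$$
\TT_k(\phi\,\Xi)\ge cs_k^2\,\phi\min\{\omega^2,q_0\omega\}.
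$$
For small $\lambda$ this outweighs \eqref{loss}.

{\bf Step 2.} Since $q_+^2\ge2q-1$ and $\phi f\le Cv^{-1/2}$, Step 1 yields
$$
\ee\rho_JH(v_J,z_J)\ge\varphi_{v_0}(z_0-y)-CB\lambda v_0^{-1/2}.
$$
At the final time, $\beta\ge1/2$ and $|z_J-y|\ge z_J^-$, so $q_+^2\le(1-B_0\lambda e^{\gamma(z_J^-)^2/v_J})_+$. Integrate against $e^{-\lambda y}dy$ over $[0,\lambda^{-5/4}]$. We have $\int_0^\infty B\lambda e^{-\lambda y}dy=3B_1$. The omitted part of $h(v_0,z_0)$ is at most $v_0^{-1/2}\lambda^{-1}\exp(-\lambda^{-1/4})\le Cv_0^{-1/2}$. The lemma follows.
\end{proof}

We now combine the two stages. Let $\zeta_1,\dots,\zeta_m$ be martingale differences with
$$
|\zeta_k|\le D,\qquad \ee_{k-1}\zeta_k^2=\sigma_k^2,\qquad \ee_{k-1}\zeta_k^3=\tau_k\sigma_k^2,\qquad|\tau_k|\le\kappa\le D.
$$
Let $\Psi_k$ be predictable reference functions, analytic for $|\theta|\le1/D$ and real for real $\theta$, with $|\Psi_k(\theta)-\sigma_k^2\theta^2/2|\le D\sigma_k^2|\theta|^3$. Assume that $\Psi=\sum_k\Psi_k$ is non-random and that $V=\Psi''(0)$ lies in $[N/D,DN]$. Let
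$$
M_k=M_{k-1}+r_k+\zeta_k-\Psi_k'(\lambda),\qquad |r_k|\le D\sigma_k^2\big(N^{-1}+\min\{M_{k-1}^2/N^2,\eta^2\}\big),
$$
with $M_0$ non-random and $r_k$ predictable. Put
$$
V_k=v_*+\sum_{i>k}\sigma_i^2,\qquad z_k'=M_k-\sum_{i>k}\Psi_i'(\lambda),\qquad J=\max\{k:\lambda^2V_k\ge1\},
$$
with $J=0$ if the set is empty. The sums over $i>k$ are predictable because $\Psi$ is non-random, so $J$ is a stopping time. Assume that, for $k\le J$ and complex $|\theta|\le1/D$,
\begin{equation}\label{chi}
\big|\log\ee_{k-1}e^{\theta\zeta_k}-\Psi_k(\theta)-\chi_k\theta^3\big|\le D|\chi_k||\theta|^4
\end{equation}
for some real predictable $\chi_k$. Finally, choose a sign and put
$$
\vartheta=\pm c_*\kappa\log\min\{N,\lambda^{-2}\},\qquad \mathcal I=\lambda\Psi'(\lambda)-\Psi(\lambda),
$$
$$
\Pi=e^{\mathcal I-\lambda(M_0+\vartheta)}\,\pp(M_m>0)-h(V,M_0+\vartheta).
$$

\begin{lem}\label{core}
There are $\eta,\lambda_0>0$ and $v_*,N_0,C\ge1$, depending only on $D$, such that the following hold for $0\le\lambda\le\lambda_0$ and $N\ge N_0$.
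\begin{enumerate}[$(i)$]
\item With the sign $+$, if $\chi_k\le0$ for $k\le J$, then $\Pi\le CN^{-1/2}$.
\item With the sign $-$, if $\chi_k\ge0$ for $k\le J$, then $\Pi\ge-CN^{-1/2}$.
\item With either sign, if $\chi_k=0$ for $k\le J$ and \eqref{rule} holds for $(z'_{k-1},V_k)$ when $k>J$, then $|\Pi|\le CN^{-1/2}$.
\end{enumerate}
The same holds with $M_m\ge0$ in place of $M_m>0$.
\end{lem}

\begin{proof}
Put $s_k^2=\Psi_k''(\lambda)$, $v_k=v_*+\sum_{i>k}s_i^2$ and $z_k=M_k+\vartheta$. Cauchy's estimates give $\Psi_k'(\lambda)=\lambda\sigma_k^2(1+O(\lambda))$ and $s_k^2=\sigma_k^2(1+O(\lambda))$. Hence
$$
v_J=V_J(1+O(\lambda))\asymp\min\{N,\lambda^{-2}\},\qquad z_J'=z_J-\vartheta-\lambda v_J+O(1).
$$

{\bf Step 1.} Given $\FF_J$, the pair $(z'_k,V_k)_{k\ge J}$ is a scheme with zero tilt and increments $d_k=\zeta_k$. Condition \eqref{S3} holds after enlarging $D$, because $|z_k'-M_k|\le C\sqrt N$ for $k\ge J$. Apply Lemma \ref{inner}, and call its constant $A_0$ in place of $A$. This fixes $v_*$.

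Write $(v,z)=(v_J,z_J)$. Since $\vartheta=\pm c_*\kappa\log V_J+O(1)$ and $\lambda\le Cv^{-1/2}$, Taylor's formula gives
$$
F^\pm=\Phi(u-\lambda\sqrt v)+O\big(v^{-1/2}e^{-u^2/4}\big).
$$
Also $|z_J'-z|\le C\sqrt v$. So $\pp(M_m>0|\FF_J)-\Phi(u-\lambda\sqrt v)$ is at most $E$ in case (i), at least $-E$ in case (ii), and both in case (iii), where
\begin{equation}\label{E}
E=Cv^{-1/2}\min_{|p|\le1}e^{pz+3A_0vp^2}.
\end{equation}

{\bf Step 2.} For $k\le J$ let $\pi_k=e^{\lambda\zeta_k-\Psi_k(\lambda)}$ and $d_k=\zeta_k-\Psi_k'(\lambda)$. Since
$$
\sum_{k>J}\big(\lambda\Psi_k'(\lambda)-\Psi_k(\lambda)\big)=\lambda^2v_J/2+O(\lambda),
$$
we have
\begin{equation}\label{weight}
e^{\lambda z_J-\lambda^2v_J/2}=\rho_J\,e^{\lambda z_0-\mathcal I+O(\lambda)}.
\end{equation}
By \eqref{hb}, multiplying $h(v_0,z_0)$ by $e^{O(\lambda)}$, or replacing $v_0$ by $V$, changes it by $O(N^{-1/2})$. If $\lambda^2V_0<1$, then $J=0$, and the lemma follows from \eqref{h}, \eqref{weight} and \eqref{E} with $p=\lambda$.

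Now let $\lambda^2V_0\ge1$. Write $\Delta_k(\theta)=\log\ee_{k-1}e^{\theta\zeta_k}-\Psi_k(\theta)$. At $\theta=\lambda$,
$$
\ee_{k-1}\pi_k=e^{\Delta_k},\qquad \ee_{k-1}\pi_kd_k=e^{\Delta_k}\Delta_k',\qquad \ee_{k-1}\pi_kd_k^2=e^{\Delta_k}\big(s_k^2+\Delta_k''+(\Delta_k')^2\big).
$$
By \eqref{chi} and Cauchy's estimates, \eqref{S2} holds with $e_k=\chi_k(1+O(\lambda))$. Comparing third Taylor coefficients shows that $|\chi_k|\le C\sigma_k^2$. Condition \eqref{S3} holds because $\vartheta^2\le CN$. So $(z_k,v_k,\rho_k)_{k\le J}$ is a scheme with tilt $\lambda$.

For the upper bounds take $A\ge6A_0$. Replacing $p$ by $p+\lambda$ in \eqref{E} gives $e^{-\lambda z}E\le Cv^{-1/2}\psi(v,z)$. Now \eqref{h}, \eqref{weight} and Lemmas \ref{local} and \ref{upper} give $\Pi\le CN^{-1/2}$.

For the lower bounds take $\gamma=\frac12-\frac1{24A_0}$. We claim that, for $B_0$ large,
$$
\pp(M_m>0|\FF_J)\ge\Phi(u-\lambda\sqrt v)\big(1-B_0\lambda e^{\gamma(u^-)^2}\big)_+ .
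$$
For $u\ge0$ this holds because $E\le C\lambda$ and $\Phi(u-\lambda\sqrt v)\ge c$. For $u<0$ we may assume $\lambda e^{\gamma u^2}\le1$. Then $p=-z/(6A_0v)$ is admissible in \eqref{E}, so $E\le C\lambda e^{-u^2/(12A_0)}$. On the other hand, $\Phi(u-\lambda\sqrt v)\ge ce^{-u^2/2-u^2/(24A_0)}$. This proves the claim. Lemma \ref{lower} and \eqref{weight} now give $\Pi\ge-CN^{-1/2}$.
\end{proof}

The next lemma verifies \eqref{chi} for our two classes.

\begin{lem}\label{cum}
The following hold uniformly for complex $\theta$ near zero.
\begin{enumerate}[$(i)$]
\item If $|\zeta|\le1$, $\ee\zeta=0$ and $\ee\zeta^2=s^2$, then $\chi=(\ee\zeta^3\mp s^2)/6$ satisfies $\pm\chi\le0$ and
$$
\log\ee e^{\theta\zeta}=s^2(e^{\pm\theta}-1\mp\theta)+\chi\theta^3(1+O(\theta)).
$$
\item If $|\xi|\le K$, $\ee\xi=0$ and $\ee\xi^2=1$, then $\chi=(\ee\xi^3\mp(K-1/K))/6$ satisfies $\pm\chi\le0$ and
$$
\log\ee e^{\theta\xi}=\Lambda_\pm(\theta)+\chi\theta^3(1+O(\theta)).
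$$
\end{enumerate}
The constants are absolute in $(i)$ and depend only on $K$ in $(ii)$.
\end{lem}

\begin{proof}
By reflection it suffices to treat the upper signs.

(i) We have $-6\chi=\ee\zeta^2(1-\zeta)\ge0$. Since $|1-\zeta^j|\le j(1-\zeta)$, it follows that $|\ee\zeta^{j+2}-s^2|\le6j|\chi|$. Therefore
$$
\ee e^{\theta\zeta}=1+s^2(e^\theta-1-\theta)+\chi\theta^3(1+O(\theta)).
$$
Expanding $\ee(1-\zeta)(\zeta+s^2)^2\ge0$ gives $s^4\le6|\chi|$. So taking the logarithm adds only $O(|\chi||\theta|^4)$.

(ii) The cubic $Q(t)=(t+1/K)^2(t-K)$ is nonpositive on $[-K,K]$ and vanishes on the support of $\nu_+$. Hence $6\chi=\ee Q(\xi)\le0$. For a real $F\in C^3$, subtract the quadratic that interpolates $F$ twice at $-1/K$ and once at $K$. The remainder is at most $\frac16\|F'''\|_\infty|Q|$ in modulus, and so
$$
\Big|\ee F(\xi)-\int F\,d\nu_+\Big|\le|\chi|\sup_{[-K,K]}|F'''| .
$$
Apply this to the real and imaginary parts of $e^{\theta t}-\theta^3t^3/6$, and take logarithms.
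\end{proof}

The last two lemmas deal with the recursion. They assume \eqref{noise}--\eqref{gain}, and $\Lambda$ denotes either of $\Lambda_\pm$.

\begin{lem}\label{orbit}
The functions $p_\pm$ and $I_\pm$ are well defined for small $y\ge0$, and \eqref{Iexp} holds. For small $\lambda>0$, the solution on the distinguished orbit with $p(0)=\lambda$ satisfies, for $t\le0$,
\begin{equation}\label{orb}
p(t)=\lambda e^{(a-1)t}(1+O(\lambda)),\qquad y(t)=\frac{p(t)}{2a-1}(1+O(\lambda)).
\end{equation}
Moreover $p(t)$ is increasing, and
\begin{equation}\label{action}
I_\pm(y(0))=\int_{-\infty}^0e^t\big(p\Lambda'(p)-\Lambda(p)\big)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Bounded solutions on $(-\infty,0]$ with $p(0)=\lambda$ are the solutions of
$$
p(t)=\lambda\exp\int_t^0(1+G'(y))\,ds,\qquad y(t)=\int_{-\infty}^te^{-a(t-s)}\big[G(y)+ay+\Lambda'(p)\big]\,ds .
$$
Since $a>1$ and $G'$ is Lipschitz, these formulas define a contraction of $\{\|y\|_\infty\le2\lambda\}$ with constant $O(\lambda)$. It preserves the closed subset $\{|y(t)|\le2\lambda e^{(a-1)t}\}$, and substitution gives \eqref{orb}. Any solution with $p>0$ that tends to the origin as $t\to-\infty$ lies in this ball after a time shift, by the second formula. So the orbit is unique.

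Along it, $\dot p=(a-1)p(1+O(y))$ and $\dot y=(a-1)y(1+O(y))$. Thus it is a graph with slope $p_\pm'(y)=2a-1+O(y)$, which gives the first part of \eqref{Iexp}. Next, $\Lambda_+'(p)-\Lambda_-'(p)=\kappa p^2+O(p^3)$. Comparing the two contractions at the same $\lambda$ gives
$$
y_+(0)-y_-(0)=\frac{\kappa\lambda^2}{3a-2}+O(\lambda^3).
$$
Inverting and integrating yields the second part of \eqref{Iexp}.

Finally, by \eqref{ode} the time derivative of $-G(y)p-\Lambda(p)$ is $p\dot y$. So this quantity equals $I_\pm(y)$. It follows that $\frac d{dt}(e^tI_\pm(y))=e^t(p\Lambda'(p)-\Lambda(p))$, which is \eqref{action}.
\end{proof}

Let $(y(t),p(t))$ be this solution, or the zero solution if $\lambda=0$. For $1\le k\le n$ put
$$
y_k=y(\log(k/n)),\qquad w_k=\exp\int_{\log(k/n)}^0(1+G'(y))\,dt,\qquad \bar\xi_k=\Lambda'(\lambda w_k).
$$
Then $\lambda w_k=p(\log(k/n))$, and $w_k=(k/n)^{a-1}(1+O(\lambda))$ increases to $w_n=1$. Let
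$$
Y_k=\frac{X_k-x^*}{b\sigma},\qquad \delta_k=Y_k-y_k,\qquad M_k=kw_k\delta_k,\qquad M_0=0.
$$

\begin{lem}\label{lin}
Let $\lambda\ge0$ be small. The following hold uniformly in $n$ and in the noise.
\begin{enumerate}[$(i)$]
\item $M_k=M_{k-1}+r_k+w_k(\xi_k-\bar\xi_k)$, where $r_k$ is predictable, $|r_1|\le Cw_1$, and $|r_k|\le Cw_k(k^{-1}+\delta_{k-1}^2)$ for $k\ge2$.
\item Let $\qq\ll\pp$ be a probability under which $\xi_k-\bar\xi_k$, $k\le m$, are martingale differences. Then $\ee_\qq e^{ck\delta_k^2}\le C$ for $k\le m$, and $\ee_\qq\exp(c\sum_{k\le m}|r_k|)\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $Y_k=Y_{k-1}+k^{-1}(G(Y_{k-1})+\xi_k)$. By \eqref{g} and continuity, $bK_1\le-G(y)/y\le bK_2$. For $k\ge bK_2$ this gives $|Y_k|\le(1-bK_1/k)|Y_{k-1}|+K/k$. So $Y_k$ and $\delta_k$ are bounded by a constant.

(i) The derivative of $s\mapsto sy(\log(s/n))$ is $y+G(y)+\Lambda'(p)$, which varies by $O(1/k)$ on $[k-1,k]$. Hence, for $k\ge2$,
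\begin{equation}\label{delta}
k\delta_k=k\delta_{k-1}+G(Y_{k-1})-G(y_{k-1})+\xi_k-\bar\xi_k+O(1/k).
\end{equation}
Also $(k-1)w_{k-1}=w_k(k+G'(y_{k-1})+O(1/k))$. Taylor's formula for $G$ now gives (i).

(ii) Choose $\delta^*>0$ with $G'\le-1$ on $[-2\delta^*,2\delta^*]$. For $|y|\le C\lambda$, the quantity $\delta(G(y+\delta)-G(y))$ is at most $-\delta^2$ if $|\delta|\le\delta^*$, and at most $-bK_1\delta^2/2$ otherwise. So for $\Gamma$ large, the function $\mathcal L(\delta)=e^{\Gamma\delta^2}-1$ satisfies
$$
\mathcal L'(\delta)\big(G(y+\delta)-G(y)\big)\le-2\mathcal L(\delta).
$$
By \eqref{delta},
$$
k\mathcal L(\delta_k)\le(k-2)\mathcal L(\delta_{k-1})+\mathcal L'(\delta_{k-1})(\xi_k-\bar\xi_k)+C/k .
$$
On bounded sets $(\mathcal L')^2\le C\mathcal L$. For small $c$, Hoeffding's lemma and Jensen's inequality therefore show that $u_k=\log\ee_\qq e^{ck\mathcal L(\delta_k)}$ satisfies $u_k\le(1-\frac1{2k})u_{k-1}+C/k$. Thus $u_k$ is bounded. Since $a>1$, we have $\sum_kw_k/k\le C$, and the last assertion follows from (i) by convexity.
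\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t1}}]
We begin with a computation used in all three theorems. Suppose that $\lambda\sqrt N=x(1+O(\lambda))$, that $t=(1+x)/\sqrt N$ is small, and that $\vartheta$ is as in Lemma \ref{core}. Then
\begin{equation}\label{eval}
e^{\lambda\vartheta}\big(h(N,\vartheta)+O(N^{-1/2})\big)=(1-\Phi(x))\exp\big\{x^2/2\pm\kappa L(N,x)+O(t)\big\}.
\end{equation}
Indeed, $h(N,\vartheta)\ge c/(1+x)$, so the additive error is a factor $1+O(t)$. With $x'=\lambda\sqrt N$, formula \eqref{h} and the bound $0<R'<1$ give
$$
e^{\lambda\vartheta}h(N,\vartheta)=e^{x'^2/2}(1-\Phi(x'))\exp\big\{R(x')\vartheta/\sqrt N+O(\vartheta^2/N)\big\}.
$$
We may replace $x'$ by $x$, because $0<R(x)-x\le C/(1+x)$ and $\lambda|\vartheta|\le C$. Finally, $\vartheta=\pm c_*\kappa\log(N/(1+x^2))+O(1)$. This proves \eqref{eval}.

Now let $N=\varepsilon^{-2}$, $\kappa=1$ and $\Lambda(\theta)=e^{\pm\theta}-1\mp\theta$. Define $\lambda$ by $\Lambda'(\lambda)=\varepsilon x$. For $S\in\mathcal M_\varepsilon$ take $\zeta_k=\xi_k/\varepsilon$, $\Psi_k=\sigma_k^2\Lambda$, $r_k=0$ and $M_0=0$. Then $M_m=(S-x)/\varepsilon$ and $\mathcal I=N\mathcal B(\pm\varepsilon x)$. Lemma \ref{cum}(i), Lemma \ref{core}(i) and (ii), and \eqref{eval} give the upper bound for $P^+_\varepsilon$ and the lower bound for $P^-_\varepsilon$.

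For the opposite bounds take $m\ge N^2$ steps, each with conditional variance $s^2=N/m$. Let $\mu$ be the centered law on the points $\pm1$ and $\mp s^2$, and let every $\Psi_k$ be its cumulant function. Put $r_k=0$ and $M_0=\Psi'(\lambda)-x/\varepsilon$. Give $\zeta_k$ the conditional law $\mu$, unless $k>J$ and $(z'_{k-1})^2<V_k$. In that case use the reflection of $\mu$.

Then $\varepsilon\sum_k\zeta_k\in\mathcal M_\varepsilon$ and $|\tau_k|=1-s^2$. So Lemma \ref{core}(iii) applies with an absolute constant $D$. Let $m\to\infty$. Then $\Psi\to N\Lambda$ uniformly near zero and $M_0\to0$, and \eqref{eval} gives the remaining two bounds.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t2}}]
Take $N=m=n$, $\zeta_k=\xi_k$, $\Psi_k=\Lambda_\pm$, $r_k=0$ and $M_0=0$. Define $\lambda$ by $\Lambda_\pm'(\lambda)=x/\sqrt n$, so that $\mathcal I=n\Lambda^*_\pm(x/\sqrt n)$. By Lemma \ref{cum}(ii), parts (i) and (ii) of Lemma \ref{core} apply to every noise. Part (iii) applies to the noise with conditional law $\nu_\mp$ when $k>J$ and $(z'_{k-1})^2<V_k$, and $\nu_\pm$ otherwise. Conclude by \eqref{eval}.
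\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t3}}]
Fix a sign, and let $\lambda=p_\pm(x/\sqrt{(2a-1)n})$. By \eqref{orb}, $\lambda\sqrt N=x(1+O(\lambda))$. In the notation of Lemma \ref{lin}, $\{T_n>x\}=\{M_n>0\}$. Put
$$
m=\lceil n/2\rceil,\qquad\lambda_k=\lambda w_k,\qquad\iota_k=\lambda_k\bar\xi_k-\Lambda(\lambda_k).
$$
The $\iota_k$ increase with $k$, so \eqref{action} gives
\begin{equation}\label{riem}
\sum_{k\le n}\iota_k=nI_\pm\big(x/\sqrt{(2a-1)n}\big)+O(\lambda^2).
\end{equation}

{\bf Step 1: the times after $m$.} For $k>m$ replace $r_k$ by $r_k1_{\{\max_{m\le i<k}|M_i|\le\eta N\}}$, and call the resulting process $\widetilde M$. Given $\FF_m$, it satisfies the hypotheses of Lemma \ref{core} with $\zeta_k=w_k\xi_k$ and $\Psi_k(\theta)=\Lambda(w_k\theta)$, by Lemmas \ref{cum}(ii) and \ref{lin}(i). The constant $D$ does not depend on $\eta$, so we may fix $\eta$ by Lemma \ref{core}.

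For small $\lambda$, the inequality $|M_k|>\eta N$ implies $|Y_k|>c\eta$. Lemma \ref{lin}(ii), used with zero tilt and $\qq=\pp$, therefore gives
\begin{equation}\label{trunc}
\pp(\widetilde M_n\ne M_n)\le Cne^{-c\eta^2n}.
\end{equation}

The time $J\ge m$ is non-random here. Define the \emph{switching noise} as in the previous proof: $\xi_k$ has conditional law $\nu_\mp$ if $k>J$ and $(z'_{k-1})^2<V_k$, and $\nu_\pm$ at all other times. It satisfies \eqref{rule}, because $1-w_k\le CV_k/N$ for $k>m$.

We need upper bounds for every noise when the sign is $+$, lower bounds for every noise when the sign is $-$, and both bounds for the switching noise. With $V=\sum_{k>m}w_k^2$, Lemma \ref{core} shows that $\pp(\widetilde M_n>0)$ is at most, respectively at least,
\begin{equation}\label{half}
e^{\lambda\vartheta-\sum_{k>m}\iota_k}\,\ee\big[e^{\lambda M_m}H(M_m)\big],\qquad H(z)=\big(h(V,z+\vartheta)+C'N^{-1/2}\big)_+ .
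\end{equation}
Here $C'=C$ for an upper bound and $C'=-C$ for a lower bound.

{\bf Step 2: the times up to $m$.} Let $\Lambda_k(\theta)=\log\ee_{k-1}e^{\theta\xi_k}$ and $\chi_k=(\ee_{k-1}\xi_k^3\mp\kappa)/6$. For $k\le m$, all $\chi_k$ are nonpositive in the cases where we need an upper bound, and nonnegative where we need a lower bound. Define $\theta_k$ by $\Lambda_k'(\theta_k)=\bar\xi_k$. Since $\Lambda_k''(\theta)=1+O(\theta)$, Lemma \ref{cum}(ii) gives $\theta_k=\lambda_k+O(|\chi_k|\lambda_k^2)$. Let
$$
\frac{d\qq}{d\pp}=\prod_{k\le m}e^{\theta_k\xi_k-\Lambda_k(\theta_k)}.
$$
Under $\qq$, the variables $\xi_k-\bar\xi_k$, $k\le m$, are martingale differences with conditional variances $1+O(\lambda)$. Write $M_m=S+\mathcal R$, where $S=\sum_{k\le m}w_k(\xi_k-\bar\xi_k)$ and $\mathcal R=\sum_{k\le m}r_k$. Then
\begin{equation}\label{tilt}
\ee\big[e^{\lambda M_m}H(M_m)\big]=e^{-\sum_{k\le m}\iota_k}\,\ee_\qq\big[We^{\lambda\mathcal R}H(S+\mathcal R)\big],
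\end{equation}
where
$$
\log W=\sum_{k\le m}\big[(\lambda_k-\theta_k)(\xi_k-\bar\xi_k)+\ell_k\big],
$$
$$
\ell_k=\Lambda_k(\theta_k)-\Lambda(\lambda_k)-(\theta_k-\lambda_k)\bar\xi_k=\chi_k\lambda_k^3(1+O(\lambda)).
$$
If $\lambda=0$, then $W=1$. Otherwise note that $(\theta_k-\lambda_k)^2\le C\lambda|\ell_k|$. By Hoeffding's lemma, $\ee_\qq W^{c/\lambda}\le1$ if all $\chi_k\le0$, and $\ee_\qq W^{-c/\lambda}\le1$ if all $\chi_k\ge0$. So $(W-1)_+$, respectively $(1-W)_+$, has $L^2(\qq)$ norm $O(\lambda)$.

By \eqref{hb}, $0\le\lambda H\le CN^{-1/2}$, and $H$ has Lipschitz constant $O(N^{-1/2})$. By Lemma \ref{lin}(ii), $\ee_\qq e^{c|\mathcal R|}\le C$. Hence the $\qq$-expectation in \eqref{tilt} is at most, respectively at least,
$$
\ee_\qq h(V,S+\vartheta)+O(N^{-1/2}).
$$
Replace the summands of $S$, from last to first, by independent centered normal variables with variances $w_k^2$. By \eqref{hb}, each replacement costs $O(\lambda\|h_{zz}\|_\infty+\|h_{zzz}\|_\infty)=O(N^{-3/2})$. Since $\sum_{k\le n}w_k^2=N(1+O(\lambda))+O(1)$, we obtain
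$$
\ee_\qq h(V,S+\vartheta)=h(N,\vartheta)+O(N^{-1/2}).
$$

Combine this with \eqref{eval}, \eqref{riem}, \eqref{half} and \eqref{tilt}. All four bounds follow for $\pp(\widetilde M_n>0)$. The main term is at least $cn^{-1/2}e^{-Cx^2}$. So \eqref{trunc} contributes a relative error $O(n^{-1/2})$, provided that $x\le c\sqrt n$ with $c$ small enough.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t4}}]
In the three settings the pair $(N,\kappa)$ equals $(\varepsilon^{-2},1)$, $(n,\kappa)$ and $(n/(2a-1),\kappa)$. For $0\le x\le\log N$, Theorems \ref{t1}--\ref{t3} and \eqref{Iexp} give
$$
\log\frac{P^\pm(x)}{1-\Phi(x)}=\pm c_*\kappa R(x)\frac{\log N}{\sqrt N}+O\Big(\frac{(1+x)^3}{\sqrt N}\Big).
$$
Therefore
$$
P^\pm(x)=1-\Phi(x)\pm c_*\kappa\,\varphi(x)\frac{\log N}{\sqrt N}+O(N^{-1/2}).
$$
By monotonicity this extends to all $x\ge0$. Negative $x$ are covered by reflection, since $-X_n$ solves \eqref{sa} with the function $-g(-\,\cdot\,)$ and the noise $-U_n$. The largest coefficient occurs at $x=0$, where $c_*\varphi(0)=1/(3\pi\sqrt e)$.
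\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} 26 (2016), 1467--1494.
\bibitem{Be} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.
\bibitem{Bo} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, \emph{Ann. Probab.} 10 (1982), 672--688.
\bibitem{EL} P. Eichelsbacher and M. L\"owe, Lindeberg's method for moderate deviations and random summation, \emph{J. Theoret. Probab.} 32 (2019), 872--897.
\bibitem{Es} C.-G. Esseen, A moment inequality with an application to the central limit theorem, \emph{Skand. Aktuarietidskr.} 39 (1956), 160--170.
\bibitem{FGL} X. Fan, I. Grama and Q. Liu, Cram\'er large deviation expansions for martingales under Bernstein's condition, \emph{Stochastic Process. Appl.} 123 (2013), 3919--3942.
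\bibitem{FS} X. Fan and Q.-M. Shao, Cram\'er's moderate deviations for martingales with applications, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60 (2024), 2046--2074.
\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{GH} I. Grama and E. Haeusler, Large deviations for martingales via Cram\'er's method, \emph{Stochastic Process. Appl.} 85 (2000), 279--293.
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu, A weak convergence approach to large deviations for stochastic approximations, arXiv:2502.02529.
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York, 1966.
\bibitem{LLZ} X. Li, J. Liang and Z. Zhang, Weak convergence rates for partial-sum processes of nonlinear stochastic approximation, arXiv:2609.40338.
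\bibitem{Mo} J.-C. Mourrat, On the rate of convergence in the martingale central limit theorem, \emph{Bernoulli} 19 (2013), 633--645.
\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, Berlin, 1975.
\bibitem{Re} H. Renlund, Limit theorems for stochastic approximation algorithms, arXiv:1102.4741.
\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.
\bibitem{Sa} J. Sacks, Asymptotic distribution of stochastic approximation procedures, \emph{Ann. Math. Statist.} 29 (1958), 373--405.
\bibitem{SYM} J. N. Shi, Q. Yin and Y. Miao, Moderate deviation principle for a stochastic approximation process, arXiv preprint, May 2026.
\bibitem{SS} Z.-Y. Su and X. Sun, Optimal high-dimensional martingale CLTs over rectangles, arXiv:2611.27929.
\bibitem{Wo} M. Woodroofe, Normal approximation and large deviations for the Robbins--Monro process, \emph{Z. Wahrsch. Verw. Gebiete} 21 (1972), 329--338.
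\end{thebibliography}
\end{document}
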